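# The cost of removing the bias of label refinement in weak to strong generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent concept model of weak to strong generalization, the standard label refinement methods are biased. We ask how many weak labels any refinement method must read to produce one label whose bias is at most $\epsilon$, whatever the target. If the target uses every concept, the answer is $(\Gamma+o(1))\log(1/\epsilon)$, where $\Gamma$ is an explicit average of inverse Kullback–Leibler divergences. One scheme attains this constant at all such targets, even when the teacher has shifted by an unknown amount. A target that removes a concept can cost exponentially more. For a known teacher with linearly independent experts, we determine the worst-case cost up to a constant factor: it is the reciprocal of a diagonal entry of the refinement confusion matrix. Prompts of fixed length can require the square of this number.

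## 1 Introduction

Weak to strong generalization asks whether a strong model can be aligned using supervision from a weaker one (Burns et al., 2023). In *label refinement*, the strong model reads some weak labels and then writes a label of its own (Somerstep et al., 2024; Yang et al., 2024).

Somerstep et al. (2025) analyze this method when the source and target mix the same latent concepts with different weights. They show that the refined label has weights
$$\hat q(k)=\sum_{k'}q(k')\Pr\{k\mid k'\},$$
where $q$ is the target and $\Pr\{k\mid k'\}$ is a confusion matrix. They call the resulting bias irreducible, and contrast refinement with an oracle that first identifies $q$.

That analysis fixes the refinement rule. We fix the bias and optimize over all rules, including rules that decide for themselves when they have read enough. Identifying $q$ to accuracy $\epsilon$ takes order $\epsilon^{-2}$ weak labels. A refined label, however, only has to be *one draw* with the right law.

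**Theorem 1.1 (informal).** *Consider refinement schemes with bias at most $\epsilon$ at every target.*

1. *At a target with all $q_k>0$, the optimal expected number of weak labels is*
$$\Big(\sum_k \frac{q_k}{D_k}+o(1)\Big)\log\frac1\epsilon ,$$
*where $D_k$ is the divergence from the teacher's law to the closest teacher law without concept $k$. One scheme is optimal at all these targets.*
2. *For a known teacher, the optimal worst-case expected number is of order $\max_k 1/\Pr\{k\mid k\}$, with each entry computed under a prior that gives concept $k$ mass $\epsilon$.*
3. *If the teacher's likelihood ratios have tail exponent $\kappa$, this worst-case cost is $\epsilon^{-\min(\kappa,1)+o(1)}$. With a fixed number of weak labels it is $\epsilon^{-\min(\kappa,2)+o(1)}$.*

Section 2 sets up the problem. Section 3 covers the first claim and Section 4 the other two. Proofs are in Appendix A.

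### 1.1 Related work

**Weak to Strong Generalization:** The model, the confusion matrix and the role of anchor words come from Somerstep et al. (2025). Their negative results concern particular refinement rules, and their positive result passes through estimation. Our lower bounds cover every rule, and our upper bounds fall below the cost of estimation.

**Bernoulli Factories:** Turning samples of an unknown law into a sample of a function of that law is the Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005). Canonne et al. (2015) study related sampling correctors.

The closest result is due to Huber (2016). He turns a $p$-coin into a $Cp$-coin with order $C/\epsilon$ flips, under the promise $Cp\le1-\epsilon$, and shows that this order is optimal. The worst-case order $1/\epsilon$ for a known noisy binary teacher is essentially his. Holtz et al. (2011) and Taylor (2026) characterize running-time tails for functions bounded away from zero and one. Paes Leme and Niazadeh (2026) sample exactly from polytopes at polynomial cost, given a promised distance from the boundary unless the polytope is a slice of the cube.

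We allow targets on the boundary and assume no promise. To our knowledge, the exact constant in the first claim, the characterization in the second, and the exponents in the third are new.

**Sequential Testing:** Costs of the form $\log(1/\epsilon)/\mathrm{KL}$ are classical (Wald, 1945; Chernoff, 1959; Garivier and Kaufmann, 2016). When several answers are correct, a test pays only for the easiest one (Degenne and Koolen, 2019). Our first lower bound uses the same change of measure. The difference is that a sampler must produce every answer, each with a prescribed and unknown probability.

## 2 Set Up: Sequential refinement

Fix a query $x$ and $K\ge2$ concepts, and let $\Delta$ be the probability simplex on $[K]$. The target label has density $\sum_kq_k\,p(y\mid x,k)$ with $q\in\Delta$ unknown. We treat the source model as known, so each strong expert $p(y\mid x,k)$ can be sampled.

The teacher supplies i.i.d. weak labels $Z_1,Z_2,\dots$ in a standard Borel space. Their law $R_\vartheta$ has density
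$$\rho_\vartheta=\sum_kq_k\,w_k^{\theta_k},\qquad \vartheta=(q,\theta_1,\dots,\theta_K)\in\Theta=\Delta\times\Theta_1\times\dots\times\Theta_K .$$
The unknown $\theta_k$ describe the shift of the weak experts. We often drop $\theta_k$ from the notation. We write $W_k$ for the law with density $w_k$, and $W_kh$ for the mean of $h$ under it.

This covers two uses of the teacher. If it is queried repeatedly at $x$, then $Z=Y'$ and $q=q(\cdot\mid x)$, with arbitrary dependence on $x$. If the weights do not depend on $x$, then $Z$ may be an in-context pair $(X,Y')$.

**Assumption 2.1.** Each $\Theta_k\subset\mathbb R^d$ is compact and convex, and $\theta\mapsto w_k^\theta$ is a $C^\infty$ map from a neighborhood of $\Theta_k$ into $L^1$. For any choice of $\theta_k,\theta_k'\in\Theta_k$, the following functions, taken together over all $k$, are linearly independent:

- $w_k^{\theta_k}$ and $w_k^{\theta'_k}$, if $\theta_k\ne\theta_k'$;
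- $w_k^{\theta_k}$ and its $d$ partial derivatives, if $\theta_k=\theta_k'$.

We call the teacher *known* if $d=0$. The assumption then says only that $w_1,\dots,w_K$ are linearly independent, which is necessary to identify $q$.

**Example 2.2.** Let $X\sim\mathcal N(0,I)$ and $Y'=\theta_k^\top X+\mathcal N(0,\sigma^2)$, with the $\Theta_k$ disjoint closed balls. This is a version of the separation condition of Somerstep et al. (2025). Assumption 2.1 holds: distinct slopes give distinct means for almost every $x$, and the functions $e^{ay},ye^{ay}$ for distinct $a$ are linearly independent.

**Definition 2.3.** A *scheme* is a randomized rule that reads $Z_1,\dots,Z_N$, for an almost surely finite stopping time $N$, and outputs a concept $\hat k$. The refined label is drawn from $p(y\mid x,\hat k)$. The scheme is *$\epsilon$-valid* if
$$\mathrm{TV}\big(\mathrm{law}_\vartheta(\hat k),\,q\big)\le\epsilon\qquad\text{for every }\vartheta\in\Theta .$$

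Any method that builds a prompt $v$ from weak labels and then samples the source model is a scheme, with $\hat k\sim p(k\mid x,v)$. If the strong experts are linearly independent, the bias of the label and the bias of the concept agree up to a constant factor. Such a factor does not affect the rates below or the constant $\Gamma$.

## 3 The cost of refinement at a given target

Say that $\vartheta$ has *full support* if all $q_k>0$. For such $\vartheta$ define
$$D_k(\vartheta)=\inf_{\vartheta'\in\Theta:\,q'_k=0}\mathrm{KL}(R_\vartheta\|R_{\vartheta'}),\qquad \Gamma(\vartheta)=\sum_k\frac{q_k}{D_k(\vartheta)} ,$$
with $1/\infty=0$. Each $D_k$ is positive, by Lemma A.1 and Pinsker's inequality.

### 3.1 Lower bounds

A valid scheme almost never outputs an absent concept. Before it outputs $k$, it must therefore collect evidence that $k$ is present.

**Proposition 3.1.** *For any family of $\epsilon$-valid schemes and any $\vartheta$ of full support,*
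$$\liminf_{\epsilon\to0}\frac{\mathbb E_\vartheta N}{\log(1/\epsilon)}\ge\Gamma(\vartheta).$$

When a concept is absent, the scheme must instead respond to the difference between weight $0$ and weight $3\epsilon$.

**Proposition 3.2.** *If $q_k=0$ and $0<\epsilon\le1/6$, every $\epsilon$-valid scheme satisfies*
$$\mathbb E_\vartheta N\ge\frac1{432}\left(\int\frac{\epsilon w_k^2}{\epsilon w_k+(1-\epsilon)\rho_\vartheta}\right)^{-1}.$$
*In particular, $\mathbb E_\vartheta N\gtrsim1/\epsilon$ if $\int w_k^2/\rho_\vartheta<\infty$.*

### 3.2 Refinement through certification

Proposition 3.1 suggests proposing a concept cheaply and then testing only that concept. The difficulty is that the tests distort the output law, and the distortion must be corrected to within $\epsilon$ at every target. Algorithm 1 makes this possible by occasionally testing all the concepts. Write $q_0=\min_kq_k$.

> **Algorithm 1: Propose, certify, repair**
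>
> **Require:** bias $\epsilon$, margin $\delta$. Each step reads fresh weak labels.
>
> 1. Draw $k$ from a law $g$ that is close to $q$ and equals $q$ whenever $q_0\ge\delta$.
> 2. Set $i=k$ with probability $1-\delta$, and $i=0$ otherwise.
> 3. Run a sequential test for $q_i>2\delta$, for at most $\lceil1/\epsilon\rceil$ steps. If it passes, output $k$.
> 4. Otherwise, output an approximate draw from the repair law $\Lambda^{k,i}$ of equation (3).

The expected cost of step 1 is bounded independently of $\epsilon$. Step 4 is expensive, but it is almost never reached at a target of full support. Appendix A.3 specifies each step.

**Theorem 3.3.** *Under Assumption 2.1, let $\delta\to0$ slowly enough as $\epsilon\to0$. For all small $\epsilon$, Algorithm 1 is $\epsilon$-valid and $\sup_\vartheta\mathbb E_\vartheta N\le C/\epsilon$, where $C$ depends only on the model. Moreover,*
$$\lim_{\epsilon\to0}\frac{\mathbb E_\vartheta N}{\log(1/\epsilon)}=\Gamma(\vartheta)\qquad\text{for every }\vartheta\text{ of full support.}$$

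**Example 3.4.** Suppose $K=2$ and the teacher is known to report the concept with 20% error. At $q=(\frac12,\frac12)$ we have $D_1=D_2=\log1.25$, so the optimal cost is about $4.48\log(1/\epsilon)$. At $q=(1,0)$ it is of order $1/\epsilon$. Removing an undesirable persona is thus exponentially more expensive than reweighting it.

Rare concepts also contribute to the cost. Take $q'$ to be $q$ conditioned on avoiding $k$. Convexity gives $D_k\le q_k\max_j\mathrm{KL}(W_k\|W_j)$, so
$$\Gamma(\vartheta)\ge K\big/\max_{j,k}\mathrm{KL}(W_k\|W_j).$$

## 4 The worst-case cost of refinement

In this section the teacher is known. Let $N^{\rm seq}(\epsilon)$ be the infimum of $\sup_q\mathbb E_qN$ over $\epsilon$-valid schemes. Let $N^{\rm fix}(\epsilon)$ be the least $n$ for which an $\epsilon$-valid scheme with $N=n$ exists. Define
$$\bar w_k=\frac1{K-1}\sum_{j\ne k}w_j,\qquad \phi_k=\frac{\epsilon w_k}{\epsilon w_k+(1-\epsilon)\bar w_k},\qquad b_k(\epsilon)=W_k\phi_k ,$$
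with $0/0=0$. Here $\phi_k$ is the posterior probability of $k$ under the prior that gives it mass $\epsilon$ and is otherwise uniform. So $b_k(\epsilon)$ is the confusion entry $\Pr\{k\mid k\}$ for that prior.

**Theorem 4.1.** *For any linearly independent $w_1,\dots,w_K$ there is a constant $C$ such that, for $0<\epsilon\le1/6$,*
$$\frac1{432\,\min_kb_k(\epsilon)}\le N^{\rm seq}(\epsilon)\le\frac{C}{\min_kb_k(\epsilon)} .$$

### 4.1 Refinement by a random walk

The upper bound comes from a procedure that stores one index and one number, and never estimates $q$. Its outer loop is the Bernoulli race of Dughmi et al. (2017).

> **Algorithm 2: Random walk refinement**
>
> **Require:** bounded scores $T_k$ with $W_jT_k=\mathbf 1\{j=k\}$, upper bounds $B_k\ge\sup T_k$, heights $H_k>0$.
>
> 1. Choose $k$ with probability proportional to $B_k$. Draw $S$ uniformly from $(-B_k,0]$.
> 2. Read a weak label $Z$ and add $T_k(Z)$ to $S$. Repeat this step while $0<S\le H_k$.
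> 3. If $S>H_k$, output $k$. Otherwise return to step 1.

**Proposition 4.2.** *Fix $q$. For each $k$, let $T_k'$ be any bounded mean-zero variable, defined jointly with $Z$, such that $T_k'\le T_k(Z)$. Algorithm 2 satisfies*
$$\mathbb E_qN\le\sum_k(B_k+H_k),\qquad \mathrm{TV}\big(\mathrm{law}_q(\hat k),q\big)\le\sum_k\frac{\mathbb E\,T_k'^2}{2H_k}.$$

One can always take $T'_k=T_k(Z)-q_k$, which puts the variance of the score in the numerator. Theorem 4.1 uses a recentered posterior $\phi_k$ as the score, with a sharper choice of $T_k'$.

### 4.2 Anchors and prompts of fixed length

Let $\xi_k=w_k/\bar w_k$. A weak label with $\xi_k=\infty$ is an *anchor*: only concept $k$ can produce it. The next result shows that the cost depends on how often the teacher produces approximate anchors.

**Theorem 4.3.** *A $0$-valid scheme exists if and only if $W_k(\xi_k=\infty)>0$ for every $k$. More generally, suppose that the limits*
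$$\kappa_k=\lim_{s\to\infty}\frac{-\log W_k(\xi_k\ge s)}{\log s}\in[0,\infty]$$
*exist, and let $\kappa=\max_k\kappa_k$. Then*
$$N^{\rm seq}(\epsilon)=\epsilon^{-\min(\kappa,1)+o(1)},\qquad N^{\rm fix}(\epsilon)=\epsilon^{-\min(\kappa,2)+o(1)} .$$
*If $\kappa>1$ then $N^{\rm seq}\asymp\epsilon^{-1}$, and if $\kappa>2$ then $N^{\rm fix}\asymp\epsilon^{-2}$.*

**Example 4.4.** Take two known experts in Example 2.2, with signal-to-noise ratio $\lambda=\|\theta_1-\theta_2\|_2^2/\sigma^2$. Under $W_k$ we have $\log\xi_k=\lambda G_1^2/2+\sqrt\lambda\,G_1G_2$ for independent standard normals $G_1,G_2$. This quadratic form has largest eigenvalue $\lambda_+=(\lambda+\sqrt{\lambda^2+4\lambda})/4$. Hence $\kappa=1/(2\lambda_+)$, or equivalently
$$\kappa(\kappa+1)=1/\lambda .$$

| Teacher | Sequential refinement | Fixed-length refinement | Identifying $q$ |
|---|---|---|---|
| $\lambda\le1/6$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
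| $1/6<\lambda<1/2$ | $\epsilon^{-1}$ | $\epsilon^{-\kappa}$ | $\epsilon^{-2}$ |
| $\lambda\ge1/2$ | $\epsilon^{-\kappa}$ | $\epsilon^{-\kappa}$ | $\epsilon^{-2}$ |

*Table 1: Worst-case numbers of weak labels, up to factors $\epsilon^{o(1)}$.*

Adaptive stopping improves the exponent exactly when $\lambda<1/2$. When $\lambda<1/6$, fixed-length refinement needs the same order of weak labels as the identification oracle.

## 5 Conclusion

We have determined what it costs to reduce the bias of label refinement. The cost is logarithmic, with exact constant $\Gamma$, when the target reweights concepts. In the worst case it is governed by the confusion matrix, and the hardest targets are those that remove a concept.

These costs are per refined label. They are the relevant ones when each query has its own weights; if many queries share weights, one estimate can be reused. Algorithm 1 is an asymptotic construction, while Algorithm 2 is simple but needs a known teacher. Finding an equally simple scheme that attains $\Gamma$ remains open.

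## A Proofs

Throughout, $\ell=\log(1/\epsilon)$ and vector norms are $\ell_1$ norms. Constants $c,C$ depend only on the model, and $c_\delta,C_\delta$ may also depend on $\delta$. None depends on $\epsilon$ or $\vartheta$.

### A.1 Lower bounds

**Proof of Proposition 3.1.** Fix $k$ with $D_k<\infty$, and $\vartheta'$ with $q'_k=0$ and $D=\mathrm{KL}(R_\vartheta\|R_{\vartheta'})<\infty$. For $0<\gamma<1/2$ put $n=\lfloor(1-2\gamma)\ell/D\rfloor$. Let $L_n$ be the log-likelihood ratio of the first $n$ labels.

The event $A=\{\hat k=k,\ N\le n\}$ depends only on these labels and the scheme's own randomness. Validity gives $\mathbb P_{\vartheta'}(A)\le\epsilon$. By the law of large numbers,
$$\mathbb P_\vartheta(A)\le e^{(1-\gamma)\ell}\epsilon+\mathbb P_\vartheta\big(L_n>(1-\gamma)\ell\big)\to0 .$$
Since $\mathbb P_\vartheta(\hat k=k)\to q_k$, we get $\mathbb E_\vartheta[N\mathbf 1\{\hat k=k\}]\ge(q_k-o(1))\,n$. Divide by $\ell$, let $\gamma\to0$ and $D\to D_k$, and sum over $k$. ∎

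**Proof of Proposition 3.2.** Let $\rho_t=(1-t)\rho_\vartheta+tw_k$, with law $R_t$. This is the teacher law of a target in which $k$ has weight $t$. Put $b(t)=t\int w_k^2/\rho_t$. For $t=3\epsilon\le1/2$,
$$\mathrm{KL}(R_0\|R_t)\le\int\frac{(\rho_0-\rho_t)^2}{\rho_t}=\frac{t^2}{(1-t)^2}\int\frac{(w_k-\rho_t)^2}{\rho_t}\le4t\,b(t)\le72\,\epsilon\, b(\epsilon).$$
The last step uses $\rho_{3\epsilon}\ge\rho_\epsilon/2$.

The event $\{\hat k=k\}$ has probability at most $\epsilon$ under $R_0$ and at least $2\epsilon$ under $R_t$. Wald's identity, data processing and the bound $\mathrm{KL}(p\|p')\ge\sum(\sqrt p-\sqrt{p'})^2$ give
$$\mathbb E_\vartheta N\cdot\mathrm{KL}(R_0\|R_t)\ge(\sqrt2-1)^2\epsilon\ge\epsilon/6 .$$
Combining the two displays proves the claim. ∎

### A.2 Three lemmas

**Lemma A.1.** *There is a finite partition $\mathcal A$ with the following properties. Let $r(\vartheta)\in\mathbb R^{\mathcal A}$ be the cell probabilities of $R_\vartheta$, and let $\mathcal M=r(\Theta)$.*

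1. *We have $q=f(r(\vartheta))$ for a Lipschitz map $f$ from $\mathbb R^{\mathcal A}$ to the hyperplane $\{\sum_kv_k=1\}$.*
2. *If $\vartheta$ has full support, then near $r(\vartheta)$ the map $f$ agrees on $\mathcal M$ with a smooth map into that hyperplane.*

*Proof.* Write $\theta_k-\theta_k'=\|\theta_k-\theta_k'\|u_k$ with $\|u_k\|=1$, allowing any unit vector when $\theta_k=\theta_k'$. Let $\mathcal C$ be the set of all functions
$$\sum_k\Big(\alpha_kw_k^{\theta_k'}+\beta_k\int_0^1\partial_{u_k}w_k^{\theta_k'+t(\theta_k-\theta'_k)}\,dt\Big),\qquad\sum_k(|\alpha_k|+|\beta_k|)=1,$$
omitting the $\beta_k$ if $d=0$. This set is compact in $L^1$, and by Assumption 2.1 it does not contain zero.

Each member of $\mathcal C$ has nonzero integral over some measurable set. By compactness, finitely many sets suffice for all members. Let $\mathcal A$ be the partition they generate. The vector of cell integrals then has norm at least $c>0$ on $\mathcal C$. Since $\rho_\vartheta-\rho_{\vartheta'}$ is a multiple of a member of $\mathcal C$,
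$$\|q-q'\|+\sum_kq_k\|\theta_k-\theta_k'\|\le C\|r(\vartheta)-r(\vartheta')\|. \tag{1}$$
Lipschitz extension of $K-1$ coordinates gives the first claim.

At a point of full support, the derivative of $\rho_\vartheta$ in any nonzero direction is a nonzero multiple of a member of $\mathcal C$. So $r$ is an immersion there and has a smooth local left inverse. By (1), $r(\vartheta')$ can be close to $r(\vartheta)$ only if $\vartheta'$ is close to $\vartheta$. This gives the second claim. ∎

Let $\hat r_n$ be the empirical cell frequencies of $n$ labels. The next lemma is known: it follows from Taylor (2026, Theorem 1.1), and from Holtz et al. (2011) for two cells. We include a short proof, which mixes signed corrections as Taylor does.

**Lemma A.2.** *Let $g:\mathbb R^{\mathcal A}\to\Delta$ be smooth, with positive coordinates. Some scheme has output law exactly $g(r)$ and expected cost bounded uniformly in $r$.*

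*Proof.* In this proof constants may depend on $g$. For $j\le n$ let $A_{j,n}=\mathbb E[g(\hat r_j)\mid\hat r_n]$. This is an average over subsamples, so it can be computed without knowing $r$.

Let $n\ge4$ be a power of two and $j\in\{n/4,n/2,n\}$. Given $\hat r_n$, the vector $\hat r_j$ has mean $\hat r_n$, and its covariance is $(1/j-1/n)$ times a bounded matrix that does not depend on $j$. Its third absolute central moment is $O(n^{-3/2})$, by Hoeffding's inequality for sampling without replacement. Taylor's theorem therefore gives, uniformly in the data,
$$U_n:=2A_{n,n}-A_{n/2,n}=g(\hat r_n)+O(1/n),$$
$$V_n:=2A_{n,n}-3A_{n/2,n}+A_{n/4,n},\qquad\|V_n\|\le Cn^{-3/2}.$$
The coordinates of $U_n$ sum to one, and those of $V_n$ sum to zero. Also $\mathbb EV_n=\mathbb EU_n-\mathbb EU_{n/2}$ and $\mathbb EU_n\to g(r)$.

Let $u$ be the uniform law on $[K]$. For $n\in\{2n_0,4n_0,\dots\}$ put $\omega_n=KCn^{-3/2}$, and let $\omega=\sum_n\omega_n$.

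- With probability $\omega_n$, read $n$ labels and draw from $u+V_n/\omega_n$.
- With probability $1-\omega$, read $n_0$ labels and draw from $(U_{n_0}-\omega u)/(1-\omega)$.

These are probability vectors when $n_0$ is a large power of two, because $g$ is bounded away from zero on the simplex. The output law telescopes to $g(r)$. The expected cost is at most $n_0+\sum_nn\omega_n<\infty$. ∎

The third lemma draws a uniform variable first and then compares it with an unknown threshold sequentially, as in Korattikara et al. (2014).

**Lemma A.3.** *Let $\Lambda:\mathcal M\to\Delta$ be $L$-Lipschitz, with $L\ge1$, and let $0<\eta\le1$. Some scheme has output law within $\eta$ of $\Lambda(r)$ in total variation and expected cost at most $CL^2/\eta$, for every $r\in\mathcal M$.*

*Proof.* Extend the partial sums $F_j=\Lambda_1+\dots+\Lambda_j$, for $j<K$, to $L$-Lipschitz functions on $\mathbb R^{\mathcal A}$. Draw $U$ uniformly from $[0,1]$. The ideal output $1+\#\{j:F_j(r)<U\}$ has law $\Lambda(r)$.

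At stage $s=0,\dots,m$, compute $\hat r$ from $n_s=\lceil L^22^{(4s+2m)/3}\rceil$ fresh labels. Stop if $s=m$ or if $|F_j(\hat r)-U|>2^{-s}$ for all $j$. On stopping, output $1+\#\{j:F_j(\hat r)<U\}$.

Let $e_s=\max_j|F_j(\hat r)-F_j(r)|$ at stage $s$, so that $\mathbb Ee_s^4\le CL^4/n_s^2$. A wrong output at a stage $s<m$ requires $e_s>2^{-s}$, and requires $U$ to lie between $F_j(r)$ and $F_j(\hat r)$ for some $j$. Its probability is at most
$$K\,\mathbb E[e_s\mathbf 1\{e_s>2^{-s}\}]\le K2^{3s}\,\mathbb Ee_s^4\le C2^{(s-4m)/3}.$$
At stage $m$ the probability is at most $K\,\mathbb Ee_m\le C2^{-m}$. The total error is thus at most $C2^{-m}$.

Stage $s$ is reached with probability at most $4K2^{-s}$. The expected cost is therefore at most $4K\sum_s2^{-s}n_s\le CL^22^m$. Choose $2^m$ of order $1/\eta$, large enough that the error is at most $\eta$. ∎

### A.3 Proof of Theorem 3.3

Fix $\delta=1/j$ for an integer $j\ge3K$. By Lemma A.1 we regard $q$ as a function on $\mathcal M$.

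**Step 1: the proposal.** We construct a smooth, strictly positive $g:\mathbb R^{\mathcal A}\to\Delta$ such that, on $\mathcal M$,
$$g=q\ \text{ if }q_0\ge\delta,\qquad g_k\le\max(q_k+\delta^2,\delta),\qquad g\text{ is }C\text{-Lipschitz}. \tag{2}$$

By Lemma A.1 and a partition of unity, there is a smooth $f^\sharp$ on a neighborhood $O$ of the compact set $\mathcal M\cap\{q_0\ge\delta\}$ that agrees with $f$ on $O\cap\mathcal M$. Let $\zeta$ be a smooth $[0,1]$-valued cutoff, supported in $O$ and equal to one on that set. Let $f^\flat$ be a mollification of $f$ with $\sup\|f^\flat-f\|\le\min(\delta^2,1/\mathrm{Lip}\,\zeta)$.

Put $\tilde f=\zeta f^\sharp+(1-\zeta)f^\flat$. On $\mathcal M$ this equals $f+(1-\zeta)(f^\flat-f)$. So on $\mathcal M$ it is $C$-Lipschitz and within $\delta^2$ of $q$, and it equals $q$ when $q_0\ge\delta$.

Choose a smooth 1-Lipschitz $h$ with $\max(t,\delta/2)\le h(t)\le\max(t,\delta)$, and set $g_k=h(\tilde f_k)/\sum_{k'}h(\tilde f_{k'})$. The denominator is at least one, so (2) holds. Line 1 of the algorithm uses Lemma A.2, at expected cost at most $C_\delta$.

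**Step 2: the repair law.** For $i=0,\dots,K$ let $\psi_i$ be $q_i/\delta-1$ clipped to $[0,1]$. Define
$$G_k=g_k\big[(1-\delta)\psi_k+\delta\psi_0\big],\qquad v=q-G .$$
We claim that $v\ge0$. There are three cases.

- If $\psi_0>0$, then $g=q$, so $G_k\le q_k$.
- If $\psi_0=0<\psi_k$, then $q_k>\delta$, so $G_k\le(1-\delta)(1+\delta)q_k$.
- If $\psi_0=\psi_k=0$, then $G_k=0$.

Since $\psi_0\le\psi_i$, we also have
$$\|v\|=(1-\delta)\sum_kg_k(1-\psi_k)+\delta(1-\psi_0)\ \ge\ \delta(1-\psi_i)\qquad\text{for all }i.$$
Let $\mathbf e_k$ be the point mass at $k$. For $i\in\{0,k\}$ define
$$\Lambda^{k,i}=\psi_i\,\mathbf e_k+(1-\psi_i)\,\frac{v}{\|v\|}, \tag{3}$$
where the second term is zero if $v=0$. Averaging (3) over the pair $(k,i)$ drawn in lines 1 and 2 gives exactly $G+v=q$.

Next we show that $\Lambda^{k,i}$ is $(C/\delta)$-Lipschitz on $\mathcal M$. Use primes for values at a second point. Each $\psi_i$ is $(C/\delta)$-Lipschitz. If $\psi_k\ne\psi_k'$, then one of $q_k,q'_k$ is below $2\delta$, so $\min(g_k,g_k')\le3\delta$. Hence
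$$|g_k\psi_k-g'_k\psi'_k|\le|g_k-g'_k|+3\delta|\psi_k-\psi'_k| .$$
The term $\delta g_k\psi_0$ is also $C$-Lipschitz, and therefore so is $v$. When $v,v'\ne0$,
$$(1-\psi_i)\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le\frac{2(1-\psi_i)}{\|v\|}\|v-v'\|\le\frac2\delta\|v-v'\| .$$
When $v$ or $v'$ vanishes, the second terms in (3) differ by $|\psi_i-\psi_i'|$. This proves the Lipschitz bound.

Line 4 applies Lemma A.3 to $\Lambda^{k,i}$ with $\eta=\epsilon/((8K+4)\delta)$. When reached, it has expected cost at most $C/(\delta\epsilon)$.

**Step 3: the tests.** Choose finite partitions $\mathcal A_\delta$ that refine $\mathcal A$, become finer as $\delta$ decreases, and together generate the $\sigma$-field. Define
$$\mathrm{KL}_\delta(P\|R)=\max\big\{Pu-\log Re^u:\ u\text{ is constant on cells of }\mathcal A_\delta,\ |u|\le1/\delta\big\}.$$
This function is jointly continuous in the cell probabilities, $(1/\delta)$-Lipschitz in those of $P$, and positive when the two sets of cell probabilities differ. By the Donsker–Varadhan formula, it is at most the divergence between the cell probabilities, and it increases to $\mathrm{KL}(P\|R)$ as $\delta\downarrow0$. Put
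$$\Phi_i^\delta(P)=\min\{\mathrm{KL}_\delta(P\|R_{\vartheta'}):q_i'\le2\delta\}.$$
Test $i$ passes at the first $n\le\lceil1/\epsilon\rceil$ for which the empirical law $\hat R_n$ satisfies
$$n\,\Phi^\delta_i(\hat R_n)\ge\log(2/\epsilon)+(|\mathcal A_\delta|+2)\log(n+1). \tag{4}$$
It fails if there is no such $n$. We need three facts.

*(a) If $q_i\le2\delta$, the test passes with probability at most $\epsilon/2$.*

The divergence of the empirical cell frequencies from the true ones is at least $y$ with probability at most $(n+1)^{|\mathcal A_\delta|}e^{-ny}$ (Cover and Thomas, 2006, Theorem 11.2.1). So (4) has probability at most $\frac\epsilon2(n+1)^{-2}$. Sum over $n$.

*(b) If $q_i\ge3\delta$, the test fails with probability at most $C_\delta\epsilon^2$. Its expected length is at most $\ell/((1-2\delta)\Phi)+C_\delta$, where $\Phi=\Phi_i^\delta(R_\vartheta)$.*

Lemma A.1 and compactness give $\Phi\ge c_\delta>0$. By Hoeffding's inequality and the Lipschitz property,
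$$\mathbb P_\vartheta\big(\Phi_i^\delta(\hat R_n)<(1-\delta)\Phi\big)\le C_\delta e^{-n/C_\delta}.$$
The right side of (4) is at most $\ell+C_\delta+\delta c_\delta n$. Hence, for every $n\ge(\ell+C_\delta)/((1-2\delta)\Phi)$, inequality (4) is false with probability at most $C_\delta e^{-n/C_\delta}$. Both claims follow.

*(c) If $\vartheta$ has full support, then $\Phi_i^\delta(R_\vartheta)$ is nondecreasing as $\delta\downarrow0$. For $i=k\ge1$ its limit is at least $D_k(\vartheta)$.*

Monotonicity follows from the definition. Along a subsequence, the minimizers converge to some $\vartheta^*$ with $q_k^*=0$. By monotonicity and continuity, the limit is at least $\mathrm{KL}_{\delta'}(R_\vartheta\|R_{\vartheta^*})$ for every fixed $\delta'$. Let $\delta'\downarrow0$.

**Step 4: validity and cost.** Let $\epsilon\le\epsilon_\delta$, where $\epsilon_\delta$ is small enough that $\eta\le1$ and the failure probability in (b) is at most $\delta$. By (2), line 4 is reached with probability at most
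$$\delta+\sum_{k:\,q_k<3\delta}g_k+\delta\le(4K+2)\delta .$$

Compare the algorithm with the ideal rule that always draws from $\Lambda^{k,i}$, whose output law is $q$. If $q_i\ge2\delta$, then $\Lambda^{k,i}=\mathbf e_k$, so a passed test causes no error. Otherwise the test passes with probability at most $\epsilon/2$. The bias is therefore at most $\epsilon/2+(4K+2)\delta\eta=\epsilon$.

Adding the costs of the steps gives $\mathbb E_\vartheta N\le C_\delta+C/\epsilon$ for every $\vartheta$. When $q_0\ge3\delta$ we have $g=q$, and (b) gives
$$\mathbb E_\vartheta N\le C_\delta+\frac{\ell}{1-2\delta}\left(\sum_k\frac{q_k}{\Phi_k^\delta(R_\vartheta)}+\frac{\delta}{\Phi_0^\delta(R_\vartheta)}\right).$$
Choose $\delta(\epsilon)\to0$ so slowly that $\epsilon\le\epsilon_\delta$ and $C_\delta\le\sqrt\ell$. This choice does not depend on $\vartheta$. By (c), $\limsup\mathbb E_\vartheta N/\ell\le\Gamma(\vartheta)$ at every point of full support. Proposition 3.1 gives the matching lower bound. ∎

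### A.4 The random walk

The next argument is related to the duality between absorbed and reflected walks (Siegmund, 1976) and to the second-moment bound of Kingman (1962).

**Proof of Proposition 4.2.** Fix $k$ and drop it from $T_k,T'_k,B_k,H_k$. Let $I=(0,H]$ and $\tau=\min\{n\ge1:S_n\notin I\}$. We show that one attempt satisfies
$$B\,\mathbb E\tau\le B+H,\qquad B\,\mathbb P(S_\tau>H)=q_k+J,\qquad 0\le J\le\frac{\mathbb ET'^2}{2H}. \tag{5}$$
This is immediate if $T=0$ almost surely, so assume otherwise.

Let $\mathbb M$ be the measure on two-sided paths under which $S_0$ has Lebesgue measure and the increments are independent copies of $T$. It is invariant under time shifts, and almost every path leaves $I$ in both time directions. A path with $S_0\le-B$ has $S_1\le0$. Hence
$$B\,\mathbb P(S_\tau>H)=\mathbb M(S_0\le0,\ S_\tau>H),$$
and, after shifting time,
$$B(\mathbb E\tau-1)=\sum_{n\ge1}\mathbb M(S_{-n}\le0;\ S_{-n+1},\dots,S_0\in I)\le H .$$
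The last inequality holds because the events are disjoint subsets of $\{S_0\in I\}$.

*The crossing probability.* Define
$$J=\mathbb M(S_0>H,\ S_\tau\le0),\qquad L=\mathbb M(S_0>H,\ \tau\ge2,\ S_\tau>H).$$
Split the paths that leave $(H,\infty)$ by their next position outside $I$. Split the paths that enter it by their previous position outside $I$. This gives
$$\mathbb ET_-=\mathbb M(S_0>H\ge S_1)=J+L,$$
$$\mathbb ET_+=\mathbb M(S_{-1}\le H<S_0)=B\,\mathbb P(S_\tau>H)+L .$$
Subtracting proves the identity in (5), since $\mathbb ET=q_k$.

*The bound on $J$.* Decreasing the increments preserves the event that defines $J$. So we may replace $T$ by $T'$. If $T'=0$ almost surely, then $J=0$. Otherwise, the set $E=\{S_0>H\ge S_1\}$ has finite measure, and optional stopping gives
$$\int_E(S_\tau-H)\,d\mathbb M=\int_E(S_1-H)\,d\mathbb M=-\tfrac12\mathbb E(T'_-)^2 .$$
Splitting the entering paths as before,
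$$\int_E(S_\tau-H)_+\,d\mathbb M\le\int_{\{S_{-1}\le H<S_0\}}(S_0-H)\,d\mathbb M=\tfrac12\mathbb E(T'_+)^2 .$$
On the event defining $J$ we have $S_\tau-H\le-H$. Thus $HJ\le\frac12\mathbb ET'^2$, which completes (5).

*The race.* Restore the index $k$. A round outputs $k$ with probability $(q_k+J_k)/\sum_jB_j$. The output law is therefore $(q_k+J_k)/(1+\sum_jJ_j)$, which is within $\sum_jJ_j$ of $q$ in total variation. The expected number of rounds is at most $\sum_jB_j$, and each has expected cost at most $\sum_j(B_j+H_j)/\sum_jB_j$. Wald's identity finishes the proof. ∎

**Proof of Theorem 4.1.** For the lower bound, apply Proposition 3.2 with $q$ uniform on $[K]\setminus\{k\}$.

For the upper bound, linear independence gives bounded functions $h_k$ with $W_jh_k=\mathbf 1\{j=k\}$. Write $b_k=b_k(\epsilon)$. Cauchy–Schwarz gives $b_k\ge\epsilon$. Since $\bar w_k\phi_k\le2\epsilon w_k$,
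$$\sum_{j\ne k}W_j\phi_k\le2K\epsilon,\qquad\sum_{j\ne k}W_j\phi_k^2\le2K\epsilon\, b_k .$$
Define
$$u_k=\sum_{j\ne k}(W_j\phi_k)\,h_j,\qquad T_k=\frac{\phi_k-u_k}{b_k}.$$
Then $|u_k|\le C\epsilon$ and $W_jT_k=\mathbf 1\{j=k\}$, and we may take $B_k=C/b_k$.

Let $k^*\sim q$ be the unobserved concept that generated $Z$, and set
$$T_k'=\frac{\phi_k(Z)\mathbf 1\{k^*\ne k\}-u_k(Z)}{b_k}.$$
Then $T_k'\le T_k(Z)$ and $\mathbb ET'_k=0$. For every $q$,
$$\mathbb ET_k'^2\le\frac{C(\epsilon b_k+\epsilon^2)}{b_k^2}\le\frac{C\epsilon}{b_k}.$$
Take $H_k$ to be a large constant multiple of $1/b_k$. By Proposition 4.2, Algorithm 2 is $\epsilon$-valid, with expected cost at most $C\sum_k1/b_k$. ∎

### A.5 Proof of Theorem 4.3

**Sequential schemes.** For $0<\beta\le1$ and $\epsilon\le1/6$,
$$\max\big\{\epsilon,\ \tfrac12W_k(\xi_k\ge1/\epsilon)\big\}\le b_k(\epsilon)\le W_k\min(1,2\epsilon\xi_k)\le(2\epsilon)^\beta\, W_k\xi_k^\beta .$$
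The last moment is finite when $\beta<\kappa_k$. The claims about $N^{\rm seq}$ follow from Theorem 4.1.

**Fixed length, upper bounds.** Average the vector $(h_k(Z))_k$ over $n$ labels, project it onto $\Delta$, and sample from the result. The bias is $O(n^{-1/2})$, so $N^{\rm fix}\le C\epsilon^{-2}$.

If $\kappa<\infty$, put $s=2K^2/\epsilon$. The sets $A_k=\{\xi_k\ge s\}$ are disjoint. Let $a_k=W_k(A_k)$ and $a=\min_ka_k$. On reading a label in $A_k$, stop and output $k$ with probability $a/a_k$.

Each step outputs $k$ with probability $a(q_k+J_k)$, where $0\le J_k\le K/s$. So the bias is at most $\epsilon/2$. Truncating after $\lceil\log(2/\epsilon)/a\rceil$ labels adds at most $\epsilon/2$. Hence $N^{\rm fix}\le\epsilon^{-\kappa+o(1)}$.

**Exact schemes.** If every concept has anchors, the same rule with $s=\infty$ and no truncation is exact. If concept $k$ has none, then $W_k$ is absolutely continuous with respect to the law with density $\bar w_k$. Under that law, an exact scheme gives each event $\{\hat k=k,\ N\le n\}$ probability zero. The same then holds under $W_k$, which contradicts exactness at $q=\mathbf e_k$.

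**Fixed length, lower bounds.** For $\kappa\le1$, use $N^{\rm fix}\ge N^{\rm seq}$. For $\kappa>1$ it suffices to prove the following: if $\beta\in[1,2]$ and $W_k\xi_k^\beta<\infty$ for some $k$, then $N^{\rm fix}\ge c\epsilon^{-\beta}$ for small $\epsilon$. Here constants may depend on $\beta$.

Write $\xi=\xi_k$, and let $R_t$ have density $\rho_t=(1-t)\bar w_k+tw_k$. Then $R_0\xi^{1+\beta}=W_k\xi^\beta<\infty$. Suppose an $\epsilon$-valid scheme reads $n$ labels. Let $F(t)$ be the probability that it outputs $k$ under $R_t$, so that $|F(t)-t|\le\epsilon$.

Set $t=100\epsilon\le1/4$ and $U=t(\xi-1)$. Then
$$\frac{\rho_t^2}{\rho_0\rho_{2t}}=1+\frac{U^2}{1+2U}\le e^{2U^2}.$$
Applying Cauchy–Schwarz on the event $\{\sum_{i\le n}U_i^2\le1\}$ gives
$$F(t)\le e\sqrt{F(0)F(2t)}+\mathbb P_t\Big(\sum_{i\le n}U_i^2>1\Big). \tag{6}$$

By Markov's inequality,
$$R_t(\xi>1/t)\le R_0(\xi>1/t)+tW_k(\xi>1/t)\le Ct^{1+\beta}.$$
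On $\{\xi\le1/t\}$ we have $|U|\le1$ and $\rho_t\le2\rho_0$. So $V=U^2\mathbf 1\{\xi\le1/t\}$ satisfies
$$R_tV\le Ct^2,\qquad R_tV^2\le2R_0|U|^{1+\beta}\le Ct^{1+\beta}.$$

Suppose $n\le ct^{-\beta}$ with $c$ small. Then $nR_tV\le1/2$. A union bound and Chebyshev's inequality show that the last term of (6) is at most $Cnt^{1+\beta}\le t/4$. Dividing (6) by $\epsilon$ now gives
$$99\le e\sqrt{201}+25<64,$$
a contradiction. ∎
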